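\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\TV}{\mathrm{TV}}

\title{SubCLT from One Inequality:\\
An Elementary Proof of the Subsampled Predictive CLT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PFN-TS algorithm of Tan et al.\ rests on a subsampled predictive central limit
theorem (SubCLT): the limit of a sequence of predictive means is asymptotically
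Gaussian given the data, and $O(\log n)$ prefixes suffice to estimate its variance.
The existing proof imports an almost-sure conditional CLT for the first claim and
applies the Burkholder--Rosenthal inequality for the second. We derive both claims
from one inequality for conditional characteristic functions, which we prove by a
Taylor expansion and a telescoping sum. The argument invokes no earlier CLT and no
fourth moments. It lowers the moment requirement from $4+\epsilon$ to $2+\epsilon$
and allows a random limiting variance. We also prove the Bayesian regret bound for
PFN-TS, with the same constant, without a coupling.
\end{abstract}

\section{Introduction}

A prior-data fitted network (PFN) \citep{muller} returns a predictive distribution
for the next response. Thompson sampling needs a different object, the posterior of
the mean response. \citet{fortini} connect the two through a predictive CLT, whose
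variance can be read off from the way predictions move as observations are added.
\citet{tan} show that it is enough to record these movements on a geometric grid of
sample sizes. This result, their Theorem~1, is the basis of the PFN-TS algorithm.

Their proof consists of two separate arguments. For normality, they check the four
hypotheses of a quasi-martingale CLT of \citet{berti}, using an imported strong law
for tail sums of squared increments. That CLT is itself a reduction to the
almost-sure conditional martingale CLT of \citet[Theorem~2.2]{crimaldi}. For
consistency, they split each block into martingale and drift parts, control the cross
terms, bound fourth moments by the Burkholder--Rosenthal inequality, and identify the
conditional variance of each block.

In this note, we give a short proof that needs none of these imported results. We
estimate the conditional characteristic function of the increment between two times
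$n<N$. Taking $N=\infty$ gives the CLT. Taking consecutive grid points shows that the
variance estimator cannot be asymptotically too small. Its expectation is not
asymptotically too large, so it is consistent. Section~\ref{sec:regret} treats the
other theorem of \citet{tan}, their regret bound. Complete proofs are in
Appendix~\ref{app:proofs}.

\section{Gaussian Limits for Predictive Sequences}

\subsection{Predictive means and their increments}

Fix a query point $x$, which we drop from the notation. Let $m_k$ be the predictive
mean at $x$ after the first $k$ observations $\cD_{1:k}$, and let
$\cF_k=\sigma(\cD_{1:k})$. Nothing about the network is used, so $(m_k)$ may be any
real adapted sequence. Write $\E_k=\E[\,\cdot\mid\cF_k]$, let $\|\cdot\|_p$ be the
$L^p$ norm, and put
\[
  \delta_k=m_k-m_{k-1},\qquad
  \xi_k=\E_{k-1}\delta_k,\qquad
  v_k=k(k-1)\,\E_{k-1}\delta_k^2 .
\]

\begin{assumption}[Limiting variance]\label{as:var}
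$k^2\,\E_{k-1}\delta_k^2\to V$ a.s.\ for a finite, possibly random, $V\ge0$.
Equivalently, $v_k\to V$ a.s.
\end{assumption}

\begin{assumption}[Summable drift]\label{as:drift}
$\sum_{k\ge1}\sqrt{k}\,\|\xi_k\|_2<\infty$.
\end{assumption}

\begin{assumption}[Moments]\label{as:mom}
For some $p>2$ and $C<\infty$, $\|\delta_k\|_p\le C/k$ for all $k\ge1$.
\end{assumption}

These are Assumptions 1--3 of \citet{tan}, except that they require $V>0$ and $p>4$.

\subsection{The subsampled CLT}

Fix $b>1$ and define the grid $t_0=2$, $t_{j+1}=\max(t_j+1,\lfloor bt_j\rfloor)$.
Given $n$ observations, let $s_n=t_J$ be the largest grid point that is at most $n$.
The SubCLT estimator is
\[
  \hat V_{s_n}=\frac1J\sum_{j=1}^J w_jD_j^2,\qquad
  D_j=m_{t_j}-m_{t_{j-1}},\qquad
  w_j=\Bigl(\frac1{t_{j-1}}-\frac1{t_j}\Bigr)^{-1}.
\]

\begin{theorem}[Subsampled predictive CLT]\label{thm:clt}
Let Assumptions \ref{as:var}--\ref{as:mom} hold. Then $m_\infty=\lim_k m_k$ exists
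a.s., and with probability one
\[
  \cL\bigl(\sqrt n\,(m_\infty-m_n)\bigm|\cF_n\bigr)\xrightarrow{w}\cN(0,V)
  \qquad\text{as }n\to\infty,
\]
hence also along every sequence of refresh points tending to infinity. In addition,
$\hat V_{s_n}\to V$ in $L^1$, and in particular in probability.
\end{theorem}

\subsection{One inequality for both conclusions}

We will construct random variables $\rho_n\to0$ a.s.\ such that, for all
$1\le n<N\le\infty$ and $u\in\R$,
\begin{equation}\label{eq:key}
  \Bigl|\,\E_n e^{\im u\sqrt n\,(m_N-m_n)}-e^{-u^2v_n(1-n/N)/2}\Bigr|
  \le(3+u^4)\,\rho_n\qquad\text{a.s.}
\end{equation}
To prove this, we replace the increments one at a time by Gaussian factors whose
variance parameter is frozen at $v_n$. Since $v_n$ is known at time $n$, a random
limit $V$ causes no difficulty. The drift is just one more term in the error of each
step. Discounting by the accumulated error keeps the total error bounded, so that its
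almost-sure convergence survives conditioning on $\cF_n$.

The link to the estimator is the inequality $y^2\ge2(1-\cos\theta y)/\theta^2$, which
becomes an equality as $\theta\to0$. It bounds $\hat V_{s_n}$ from below by an average
of bounded variables, whose limit is given by \eqref{eq:key}. No concentration bound
for the unbounded terms $w_jD_j^2$ is needed.

\textbf{Related work}.
The estimator and Theorem~\ref{thm:clt} for $p>4$ are due to \citet{tan}, and the
almost-sure conditional CLT goes back to \citet{crimaldi} and \citet{berti}. Those two
papers assume convergence of the realized quadratic variation, and we do not reprove
their results in that generality. Nor do we cover the signed-drift conditions in the
revised version of \citet{fortini}, or the setting of \citet{battiston}. Our
ingredients are classical: (i) stepwise Gaussian replacement is the method of
\citet{lindeberg}, and our discount is a smooth form of the stopping used in
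martingale CLTs \citep{brown,hall}; (ii) passing an almost-sure limit through $\E_n$
is an argument of \citet{blackwell}, also used by \citet{crimaldi}, which we
reproduce; and (iii) combining a one-sided limit with a bound on the mean is the
argument of \citet{scheffe}. The broader idea that normal limits govern sums of
squares is familiar from Raikov-type theorems \citep[Chapter~3]{hall}. Our
contribution is to arrange these ideas so that \eqref{eq:key} yields the whole theorem.

\section{Bayesian Regret without a Coupling}\label{sec:regret}

We use the disjoint-arm model of \citet[Section~4]{tan}. Each arm $a\in\{1,\dots,K\}$
has a law $\pi_a$ on $\cX\times\R$, where $\cX\subseteq[0,1]^d$. The vector
$\pi=(\pi_a)_a$ is drawn from a product prior $\Pi$, and all $\pi_a$ have the same
context marginal $\mu$. The contexts $X_t\sim\mu$ are exogenous. Playing $a$ at $x$
yields a reward from $\pi_a(\cdot\mid x)$, with mean $f_0(x,a)$. The regret of actions
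$A_1,\dots,A_T$ is
\[
  \Regret_T=\sum_{t=1}^T\Bigl(\max_a f_0(X_t,a)-f_0(X_t,A_t)\Bigr).
\]
Given a context $x$ and a collection $\cD$ of finite arm histories, PFN-TS draws its
action in round $t$ from $Q_t(\cdot\mid x,\cD)$, while exact Thompson sampling draws
from $P^\Pi_t(\cdot\mid x,\cD)$. Put
$\varepsilon_t=\sup_{x,\cD}\TV\bigl(Q_t(\cdot\mid x,\cD),P_t^\Pi(\cdot\mid x,\cD)\bigr)$.

\begin{theorem}[Regret under an approximate sampler]\label{thm:regret}
Let $B_R<\infty$, and assume that
$\E_\Pi\bigl[\,|f_0(x,a)-f_0(x,a')|\bigm|\cD\bigr]\le2B_R$ for all $x,a,a'$ and $\cD$.
Then
\[
  \Bigl|\E\bigl[\Regret_T^{\mathrm{PFN}}\bigr]
       -\E\bigl[\Regret_T^{\Pi\text{-}\mathrm{TS}}\bigr]\Bigr|
  \le2B_R\sum_{t=1}^T(T-t+1)\,\varepsilon_t .
\]
\end{theorem}

This is a two-sided form of Theorem~2 of \citet{tan}. Their proof, which is already
short, couples the two algorithms and reasons about the posterior given their pooled
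histories. We avoid both steps. By the consistency argument of \citet{doob}, the
hypothesis bounds the reward gaps almost surely. One can then fix the environment and
change the policy one round at a time, as in the performance-difference argument of
\citet{kakade}. \citet{simchowitz} prove closely related bounds for misspecified
priors under an almost-sure bound on the gaps.

\section{Discussion}

\textbf{Role of the grid.}
The proof uses only that the grid is deterministic and that $w_j/t_{j-1}$ is bounded.
Theorem~\ref{thm:clt} therefore holds for every deterministic grid with
$\inf_j t_j/t_{j-1}>1$.

\textbf{Limitations.}
Theorem~\ref{thm:clt} remains asymptotic. We do not address whether a particular
trained network satisfies Assumptions \ref{as:var}--\ref{as:mom}, or how small its
errors $\varepsilon_t$ are.

\appendix
\section{Proofs}\label{app:proofs}

Beyond basic integration theory, the proof of Theorem~\ref{thm:clt} uses three textbook
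facts \citep[Chapters~3--4]{durrett}. An $L^2$-bounded martingale converges a.s. If
$Y$ is integrable and measurable with respect to $\sigma(\bigcup_n\cF_n)$, then
$\E_nY\to Y$ a.s.\ (L\'evy's upward theorem). Pointwise convergence of characteristic
functions to a characteristic function implies weak convergence (the continuity
theorem).

\subsection{Proof of Theorem~\ref{thm:clt}}

\begin{proof}
Since $L^p$ norms increase with $p$, we may assume $2<p\le3$. The martingale with
increments $\delta_k-\xi_k$ is $L^2$-bounded, because
$\|\delta_k-\xi_k\|_2\le\|\delta_k\|_2\le C/k$. Also $\sum_k|\xi_k|<\infty$ a.s.\ by
Assumption~\ref{as:drift}. Hence $m_\infty$ exists.

\medskip
\noindent\textbf{Part 1: Inequality \eqref{eq:key}.}

\noindent\textit{Step 1a: One increment.}
Fix $n$. For $k>n$ put $h_k=n/(k-1)-n/k$. Then $\sum_{k>n}h_k=1$, $h_k\le1/n$, and
$n\,\E_{k-1}\delta_k^2=h_kv_k$. Define the $\cF_{k-1}$-measurable error $r_k$, which
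also depends on $n$, by
\[
  r_k=\sqrt k\,|\xi_k|+k^{p/2}\,\E_{k-1}|\delta_k|^p
      +h_k\bigl(|v_k-v_n|+v_n^2/n\bigr),
\]
and set
\[
  \eta_n=\min\Bigl(1,\sum_{k>n}r_k\Bigr),\qquad \rho_n=\E_n\eta_n .
\]
Taylor's theorem gives $|e^{\im y}-1-\im y+y^2/2|\le\min(y^2,|y|^3)\le|y|^p$ for real
$y$, and $|e^{-z}-1+z|\le z^2$ for $z\ge0$. With $y=u\sqrt n\,\delta_k$ and
$z=u^2v_nh_k/2$, we obtain
\begin{align}
  \bigl|\E_{k-1}e^{\im u\sqrt n\,\delta_k}-e^{-u^2v_nh_k/2}\bigr|
  &\le|u|\sqrt n\,|\xi_k|+|u|^pn^{p/2}\,\E_{k-1}|\delta_k|^p
     +u^2h_k|v_k-v_n|+u^4h_k^2v_n^2\notag\\
  &\le(1+u^4)\,r_k.\label{eq:step}
\end{align}

\noindent\textit{Step 1b: Telescoping.}
Let $N<\infty$. For $n\le k\le N$ define
\[
  Z_k=\exp\Bigl\{\im u\sqrt n\,(m_k-m_n)
       -\frac{u^2v_n}2\Bigl(\frac nk-\frac nN\Bigr)\Bigr\},
  \qquad
  \lambda_k=\exp\Bigl\{-\sum_{n<l\le k}r_l\Bigr\}.
\]
The left side of \eqref{eq:key} is $|\E_nZ_N-Z_n|$, and $|Z_k|\le1$. For $k>n$, the
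quantity $\E_{k-1}Z_k-Z_{k-1}$ is the difference in \eqref{eq:step} multiplied by a
factor of modulus at most one. The discount $\lambda_k$ is $\cF_{k-1}$-measurable, and
$\lambda_kr_k\le\lambda_k(e^{r_k}-1)=\lambda_{k-1}-\lambda_k$. Therefore
\begin{align*}
  \bigl|\E_{k-1}[\lambda_kZ_k-\lambda_{k-1}Z_{k-1}]\bigr|
  &\le\lambda_k\bigl|\E_{k-1}Z_k-Z_{k-1}\bigr|+(\lambda_{k-1}-\lambda_k)\\
  &\le(2+u^4)(\lambda_{k-1}-\lambda_k).
\end{align*}
Apply $\E_n$ and sum over $n<k\le N$. Since $\lambda_n=1$, this gives
\[
  \bigl|\E_n[\lambda_NZ_N]-Z_n\bigr|\le(2+u^4)\,\E_n[1-\lambda_N].
\]
As $|Z_N-\lambda_NZ_N|\le1-\lambda_N\le\eta_n$, inequality \eqref{eq:key} follows for
finite $N$. Bounded convergence extends it to $N=\infty$.

\smallskip
\noindent\textit{Step 1c: The error vanishes.}
Because the $h_k$ sum to one,
\[
  \eta_n\le\sum_{k>n}\bigl(\sqrt k\,|\xi_k|+k^{p/2}\,\E_{k-1}|\delta_k|^p\bigr)
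     +\sup_{k>n}|v_k-v_n|+\frac{v_n^2}n .
\]
The first term is the tail of a nonnegative series with expectation at most
$\sum_k(\sqrt k\,\|\xi_k\|_2+C^pk^{-p/2})<\infty$. The other two terms tend to zero
because $v_k\to V$. Thus $\eta_n\to0$ a.s. Put $Y_\ell=\sup_{n\ge\ell}\eta_n\le1$. By
L\'evy's upward theorem, $\limsup_n\rho_n\le\lim_n\E_nY_\ell=Y_\ell$ a.s.\ for each
$\ell$. Letting $\ell\to\infty$ gives $\rho_n\to0$ a.s.

\medskip
\noindent\textbf{Part 2: The conditional CLT.}

Let $\varphi_n$ be the characteristic function of a regular conditional law of
$\sqrt n\,(m_\infty-m_n)$ given $\cF_n$. By \eqref{eq:key} with $N=\infty$, outside a
single null set we have $|\varphi_n(u)-e^{-u^2v_n/2}|\le(3+u^4)\rho_n$ for all $n$ and
all rational $u$, hence for all real $u$ by continuity. So with probability one,
$\varphi_n(u)\to e^{-u^2V/2}$ for every $u$, and the continuity theorem applies.

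\medskip
\noindent\textbf{Part 3: Consistency of $\hat V_{s_n}$.}

Write $U_j=\sqrt{w_j}\,D_j$, so that $\hat V_{t_J}=J^{-1}\sum_{j\le J}U_j^2$, and note
that $J\to\infty$ as $n\to\infty$. Since $t_j/t_{j-1}\to b>1$, the ratios
$w_j/t_{j-1}=t_j/(t_j-t_{j-1})$ are bounded by a constant $c$.

\smallskip
\noindent\textit{Step 3a: A lower bound for the estimator.}
Fix $\theta>0$ and put
\[
  G_J=\frac1J\sum_{j=1}^J\frac{2(1-\cos\theta U_j)}{\theta^2}\le\hat V_{t_J},
  \qquad
  V_\theta=\frac{2(1-e^{-\theta^2V/2})}{\theta^2}\in[0,V].
\]
Apply \eqref{eq:key} with $n=t_{j-1}$, $N=t_j$ and $u=\theta\sqrt{w_j/t_{j-1}}$. Then
$u^2(1-n/N)=\theta^2$ and $u^4\le c^2\theta^4$, so taking real parts gives
\[
  \E_{t_{j-1}}\cos\theta U_j\to e^{-\theta^2V/2}
\]
a.s., and in $L^1$ by boundedness. The martingale differences
$\cos\theta U_j-\E_{t_{j-1}}\cos\theta U_j$ are orthogonal with variance at most one,
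so the average of the first $J$ has $L^2$ norm at most $J^{-1/2}$. Hence
$G_J\to V_\theta$ in $L^1$.

\smallskip
\noindent\textit{Step 3b: An upper bound for its mean.}
By Jensen's inequality, $\|v_k\|_{p/2}\le k^2\|\delta_k\|_p^2\le C^2$. As $p/2>1$, the
$v_k$ are uniformly integrable, and $\E v_k\to\E V<\infty$. Orthogonality of the
$\delta_k-\xi_k$ and the triangle inequality give
\[
  \|U_j\|_2
  \le\Bigl(\sum_{t_{j-1}<k\le t_j}\frac{w_j}{k(k-1)}\,\E v_k\Bigr)^{1/2}
     +\sqrt c\sum_{k>t_{j-1}}\sqrt k\,\|\xi_k\|_2 .
\]
The weights $w_j/(k(k-1))$ sum to one over the block, so the right side tends to
$(\E V)^{1/2}$. Hence $\limsup_J\E\hat V_{t_J}\le\E V$.

\smallskip
\noindent\textit{Step 3c: Combining the bounds.}
Since $G_J\le\hat V_{t_J}$,
\[
  |\hat V_{t_J}-V|=(\hat V_{t_J}-V)+2(V-\hat V_{t_J})^+
  \le(\hat V_{t_J}-V)+2|V-G_J|.
\]
Steps 3a and 3b now give $\limsup_J\E|\hat V_{t_J}-V|\le2\,\E[V-V_\theta]$. As
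$\theta\downarrow0$ we have $V_\theta\to V$, so the right side tends to zero by
dominated convergence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

\begin{proof}
\textbf{Part 1: The gaps are bounded almost surely.}
Given $\pi$, draw an infinite i.i.d.\ sample from each $\pi_a$, and let $X\sim\mu$ be
independent of $\pi$ and these samples. Let $\cG_n$ be generated by $X$ and the first
$n$ points of each sample. For $\Delta=|f_0(X,a)-f_0(X,a')|$, the hypothesis gives
$\E[\Delta\mid\cG_n]\le2B_R$, so in particular $\Delta$ is integrable. By the strong
law of large numbers the full samples determine $\pi$ a.s., and together with $X$ they
determine $\Delta$. L\'evy's upward theorem yields $\Delta\le2B_R$ a.s. Each pair
$(\pi,X_t)$ has the law of $(\pi,X)$. Thus, almost surely, every action in every round
incurs regret in $[0,2B_R]$.

\medskip
\noindent\textbf{Part 2: Changing one round at a time.}
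Condition on $\pi$ and $X_1,\dots,X_T$. Let $L_t$ be the conditional expected regret
of the policy that follows $Q$ in rounds $1,\dots,t$ and $P^\Pi$ afterwards. The
policies defining $L_{t-1}$ and $L_t$ differ only in round $t$, so the history before
that round has the same law under both. Given this history, the expected regret over
rounds $t,\dots,T$ is the same function of $A_t$ under both policies. By Part~1, this
function takes values in $[0,2B_R(T-t+1)]$. The two laws of $A_t$ are within
$\varepsilon_t$ in total variation, so
\[
  |L_t-L_{t-1}|\le2B_R(T-t+1)\,\varepsilon_t .
\]
Sum over $t$ and take expectations, noting that $L_T$ corresponds to PFN-TS and $L_0$
to exact Thompson sampling.
\end{proof}

\begin{remark}[Unbounded gaps]
Let $W_t=\max_af_0(X_t,a)-\min_af_0(X_t,a)$. Without any hypothesis on the posterior,
Part~2 gives $|L_t-L_{t-1}|\le\varepsilon_t\sum_{s=t}^TW_s$. The bound in
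Theorem~\ref{thm:regret} therefore holds with the prior expected range $\E W_1$ in
place of $2B_R$, whenever this expectation is finite.
\end{remark}

\end{document}
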